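# The Value of the Active Target Defense Game with a Fast Defender and an Arbitrary Capture Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Attacker chases a slower Target while a Defender, faster than the Attacker, tries to intercept it. All three have simple motion, and the payoff is the final Attacker–Target distance. For point capture in the plane, Garcia, Casbeer and Pachter located the optimal interception point among the roots of a sextic. We prove a formula for the value at every initial state, for every Defender capture radius $r\ge0$, all speeds $0<V_T<V_A<V_D$, and every dimension $n\ge2$. Each side can guarantee this value, up to an arbitrarily small error, by observing positions only. The formula contains a term that is needed exactly when $r>0$ and $V_D<V_A+V_T$. In that regime the usual geometric solution fails: from an open set of states, the Target survives although its whole Apollonius ball lies in the Attacker's dominance region.

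## I. Introduction

Many pursuit-evasion games with several agents are solved by the geometric method of Isaacs [1]. One determines which points each agent can reach first, optimizes over the interception point, and lets the agents fly straight. For faster pursuers and a cost that depends on the evader's final position, this method has been justified in considerable generality [2], [3], [4]. Those results do not cover a Target that maneuvers.

The active target defense game has such a Target ($T$), together with an Attacker ($A$) and a Defender ($D$). For equally fast missiles and point capture, it is solved in [5], [6], [7]. Constant-heading solutions with a positive capture radius are developed in [8], [9]. The recent paper [10] treats equally fast missiles with capture radii when the Target is confined to a surface.

The closest work is that of Garcia, Casbeer and Pachter on the fast Defender [11], see also [12]. In [11] the planar game is posed with a capture radius, and its necessary conditions are solved numerically. The analytical theorems there concern point capture. They optimize over straight flights to the $DA$ Apollonius circle and show that the best aimpoint is one of the roots of a sextic.

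This paper solves the fast Defender game for every capture radius and every dimension $n\ge2$. Theorem 1 gives the value and strategies that guarantee it, within any prescribed error, against all measurable controls. For point capture it recovers the solution of [11] and identifies the correct root. Theorem 2 shows that the straight-flight test for survival is wrong when the radius is positive and $V_D<V_A+V_T$. To our knowledge, neither this failure nor the value in this regime appears in the published literature.

Section II states the game. Section III introduces a reduced state and the formula for the value, which is proved in Section IV. Section V treats Target survival. Examples and conclusions follow in Sections VI and VII.

## II. Differential Game

The agents move in $\mathbb R^n$, $n\ge2$. Normalize $V_A=1$ and write $\alpha=V_T$ and $\beta=V_D$. Throughout, $0<\alpha<1<\beta$. With $x=T-A$ and $y=D-A$, the state $X=(x,y)$ obeys
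$$\dot x=v-u,\qquad \dot y=w-u,\qquad |u|\le1,\quad |v|\le\alpha,\quad |w|\le\beta, \tag{1}$$
where $u,v,w$ are the measurable velocities of $A,T,D$.

Put $\rho=|y|$ and let $r\ge0$ be the capture radius. Initially $\rho>r$ and $x\ne0$. The game ends at the first time $t_f$ at which $\rho=r$ or $x=0$. The Target–Defender team maximizes $|x(t_f)|$ and the Attacker minimizes it.

A *strategy* selects piecewise constant velocities from the positions observed at present and past sampling instants, which have no finite accumulation point. At one of these instants it may switch permanently to pure pursuit, of $T$ by $A$ or of $A$ by $D$. Neither side sees the other's current control.

We call $V$ the *value* if, for every $\varepsilon>0$:

- the team has a strategy ensuring $t_f<\infty$ and $|x(t)|\ge V-\varepsilon$ on $[0,t_f]$, against every Attacker control;
- the Attacker has a strategy ensuring $t_f<\infty$ and $|x(t_f)|\le V+\varepsilon$, against every team control.

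Such a $V$ is also the value for the distance of closest approach. Our strategies use full speed, so the results hold for the constant-speed model of [11] as well.

## III. Reduced State Space

### A. An Oval and Its Inscribed Discs

Identify a plane containing $x$ and $y$ with $\mathbb C$. A dot denotes the real inner product. The reduced state is $(\rho,z)$, where $z=x/y$. All constructions below are invariant under conjugation, so the choice of identification does not matter.

For every $b\in\mathbb C$, planar motions satisfy
$$\dot x-b\dot y=(v-bw)-(1-b)u. \tag{2}$$
The team's term fills a disc of radius $\alpha+\beta|b|$, and the Attacker's term fills a disc of radius $|1-b|$. As in parallel pursuit, the side with the larger disc can cancel the other's control. We therefore define
$$h(\zeta)=\alpha+\beta|\zeta|-|1-\zeta|,\qquad \Omega=\{h<0\},\quad\Gamma=\{h=0\},\quad B=\{h\ge0\}.$$

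The function $h$ is $(\beta+1)$-Lipschitz, is negative at $0$, and grows at rate at least $\beta-1$ along rays from $0$. Thus $\Gamma$ is a smooth closed curve, a Cartesian oval. The ray through $z\ne0$ meets it at one point $z^\circ$. The moduli of its points fill $[\nu_-,\nu_+]$, where
$$\nu_-=\frac{1-\alpha}{\beta+1},\qquad \nu_+=\frac{1-\alpha}{\beta-1}.$$
Let $b(\nu)$ be the point of $\Gamma$ with modulus $\nu$ in the closed upper half-plane. It is real only at the endpoints, where $b(\nu_-)=\nu_-$ and $b(\nu_+)=-\nu_+$.

It is classical that a Cartesian oval is an envelope of bitangent circles. To describe the family we need, put $\mu=\alpha+\beta\nu$, $a=\beta\mu/\nu-1>0$, and
$$\begin{aligned}q_\nu(\zeta)&=a|\zeta|^2+2\operatorname{Re}\zeta+\alpha\mu-1\\&=(\alpha+\beta|\zeta|)^2-|1-\zeta|^2+\frac{\alpha\beta}{\nu}(|\zeta|-\nu)^2.\end{aligned} \tag{3}$$
The set $\Delta_\nu=\{q_\nu\le0\}$ is a disc centered at $-1/a$. It lies in $\overline\Omega$ and meets $\Gamma$ only at $b(\nu)$ and $\overline{b(\nu)}$. At these points $\nabla q_\nu=2\mu\nabla h\ne0$, so the disc has positive radius and is tangent to $\Gamma$. Note also that
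$$\partial_\nu q_\nu(\zeta)=\alpha\beta\,(1-|\zeta|^2/\nu^2). \tag{4}$$

Let $k(\nu)=\operatorname{dist}(0,\Delta_\nu)$ and $\nu_1=(1-\alpha^2)/(\alpha\beta)$. For $\nu\le\nu_1$ we have $\alpha\mu\le1$ and $k=0$. For $\nu\ge\nu_1$, the rightmost point of $\Delta_\nu$ is $-k$, and
$$k(\nu)=\frac{\alpha\mu-1}{1+\sqrt{1-a(\alpha\mu-1)}}.$$
We always have $\nu_1>\nu_-$, and
$$\nu_1<\nu_+\iff\beta<1+\alpha.$$
Finally, put $\kappa(\nu)=k(\nu)^2/\nu$.

**Proposition 1.**

(a) *$\overline\Omega$ is strictly convex.*

(b) *$\vartheta:=\max_\nu k(\nu)/\nu<1$. If $\nu_1<\nu_+$, then $\kappa$ and $k$ increase strictly on $[\nu_1,\nu_+]$.*

(c) *For real $\xi$, the function $Q_\xi(\nu)=|b(\nu)+\xi|^2$ is a polynomial of degree at most two. It satisfies $\frac12Q_\xi'=\nu(1-a\xi)$ and*
$$Q_\xi-\tfrac12\nu Q_\xi'=\xi(\xi+1-\alpha\mu), \tag{5}$$
$$Q_\xi-\tfrac12(\nu-\kappa)Q_\xi'=(\xi-k)^2\qquad(\nu\ge\nu_1). \tag{6}$$

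*Proof.* (a) Convexity of such ovals is known [13], and we include a short proof. Let $\tau$ be a unit tangent at $b\in\Gamma$, with $|b|=\nu$. Then $\eta:=\beta\,b\cdot\tau/\nu=(b-1)\cdot\tau/\mu$. For real $t\ne0$,
$$\begin{aligned}|b+t\tau-1|&=\sqrt{(\mu+\eta t)^2+(1-\eta^2)t^2}\\&<\alpha+\sqrt{(\beta\nu+\eta t)^2+(\beta^2-\eta^2)t^2}=\alpha+\beta|b+t\tau|.\end{aligned}$$
So each tangent line meets $\overline\Omega$ only at its point of tangency. Since $\Omega$ is connected, each is a supporting line.

(b) For $\nu>\nu_1$, the point $b(\nu)\in\Delta_\nu$ is nonreal or is the leftmost point of $\overline\Omega$. It therefore differs from $-k$, and $k<\nu$. Continuity gives $\vartheta<1$.

The equation $q_\nu(-k)=0$ reads
$$F(\nu,\kappa):=\alpha\beta(\nu+\kappa)+(\beta^2-1)\nu\kappa-2\sqrt{\nu\kappa}-(1-\alpha^2)=0.$$
Since $k<1/a$,
$$\kappa F_\kappa=\alpha\beta\kappa+(\beta^2-1)k^2-k=k(ak-1)<0.$$
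In particular $\alpha\beta\kappa<k$. Using $F=0$, we get $\nu F_\nu=k+1-\alpha^2-\alpha\beta\kappa>0$. Hence $\kappa'>0$.

(c) From $2\operatorname{Re}b=1+\nu^2-\mu^2$ we obtain $Q_\xi=(1+\xi)\nu^2-\xi\mu^2+\xi(1+\xi)$. This gives the derivative and (5). To get (6), add $\frac12\kappa Q_\xi'=k^2(1-a\xi)$ to (5) and use $ak^2+\alpha\mu-1=2k$. $\square$

### B. The Formula for the Value

Define
$$E(\nu)=\nu_-\exp\int_{\nu_-}^{\nu}\frac{ds}{s-\kappa(s)},\qquad \varphi(X;b,\sigma)=r\sigma-\frac{E(\sigma)}{E(|b|)}\,|x-by|.$$
Thus $E(\nu)\ge\nu$, with equality for $\nu\le\nu_1$. A pair $(b,\sigma)$ with $b\in\Gamma$ is *admissible* if it is of one of two types:

- *straight*: $\sigma=|b|$;
- *curved*: $\nu_-\le\sigma<|b|$ and $z\in\Delta_{|b|}$.

We shall prove that the value of the game is
$$\boxed{V(X)=\begin{cases}\displaystyle\min_{b\in\Gamma}\big(r|b|+|x-by|\big),&z\in B,\\[2mm]\displaystyle\max\Big\{0,\ \max_{(b,\sigma)\text{ admissible}}\varphi(X;b,\sigma)\Big\},&z\in\Omega.\end{cases}} \tag{7}$$
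Until Theorem 1, $V$ denotes this expression. The admissible triples $(z,b,\sigma)$ form a closed set, so the maximum exists and is upper semicontinuous. Also, $V$ is $\nu_+$-Lipschitz in $r$.

Differentiation gives
$$\partial_\sigma\varphi=\frac{\varphi-r\kappa(\sigma)}{\sigma-\kappa(\sigma)}. \tag{8}$$
A curved maximizer of value $c>0$ therefore cannot have $\sigma=\nu_-$, and it satisfies
$$r\kappa(\sigma)=c,\qquad \nu_1<\sigma<|b|. \tag{9}$$

**Proposition 2.** *Let $\rho>r$ and $d=\operatorname{dist}(z,\Gamma)$. Then*
$$r|z|+(\rho-r)d\le V\le r|z|+(\rho-r)|z-z^\circ|\qquad(z\in B), \tag{10}$$
$$r|z|-(\rho-r)|z-z^\circ|\le V\le\max\{r|z|-(\rho-r)d,\ \vartheta r|z|\}\qquad(z\in\Omega), \tag{11}$$
*where $z^\circ\in\Gamma$ is arbitrary if $z=0$. In particular,*
$$|x|-\nu_+(\rho-r)\le V\le|x|. \tag{12}$$

*Proof.* We have $|x-by|=\rho|z-b|$. The bounds involving $z^\circ$ follow by choosing $b=z^\circ$. The triangle inequality gives the lower bound in (10) and bounds the value of each straight pair by $r|z|-(\rho-r)d$. By (9), a curved maximizer of value $c>0$ has
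$$c\le r\kappa(|b|)\le\vartheta rk(|b|)\le\vartheta r|z|.$$
For (12), use $d\ge|z|-\nu_+$ and $|z-z^\circ|\le|z|$ in $B$, and $|z|+|z-z^\circ|\le\nu_+$ in $\Omega$. $\square$

The next proposition compares a curved pair with its competitors.

**Proposition 3.** *Let $r>0$, $\nu_1\le\sigma<\nu\le\nu_+$, $c=r\kappa(\sigma)$ and $k=k(\nu)$. Put*
$$g(s)=\begin{cases}rs-c,&s\le\sigma,\\(r\sigma-c)E(s)/E(\sigma),&s\ge\sigma,\end{cases}\qquad\lambda=\frac{g(\nu)}{|b(\nu)+k|}.$$
*Suppose that $\rho|z-b'|\ge\lambda|b'+k|$ for all $b'\in\Gamma$. Then $\varphi(X;b',\sigma')<c$ for every straight pair, and for every admissible pair with $|b'|<\nu$.*

*Proof.* With $s=|b'|$, it suffices to show that
$$(r\sigma'-c)E(s)/E(\sigma')<\lambda|b(s)+k|. \tag{13}$$
The derivative of $(rs-c)/E(s)$ has the sign of $c-r\kappa(s)$. Hence $g/E$ is nondecreasing, the left side of (13) is at most $g(s)$, and $0<r\nu-c<g(\nu)$.

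By (5), (6) and Proposition 1(b),
$$\frac{Q_k'(s)}{2Q_k(s)}\le\frac1{s-\kappa(s)},$$
with equality exactly at $s=\nu$. Thus $E(s)/|b(s)+k|$ increases strictly, and
$$g(s)<\lambda|b(s)+k|\qquad(s<\nu). \tag{14}$$
This settles all pairs with $s<\nu$, and straight pairs with $s=\nu$.

For straight pairs with $s>\nu$, let $L(s)=g(\nu)(s-\kappa(\nu))/(\nu-\kappa(\nu))$. This affine function is tangent at $\nu$ to both $g$ and $\lambda\sqrt{Q_k}$. Therefore $\lambda^2Q_k-L^2=C(s-\nu)^2$ for a constant $C$.

Just below $\nu$ we have $L'/L\ge g'/g$, so $0<L\le g$ there. By (14), $C>0$. Finally, $L(\nu)>r\nu-c$ and $L'\ge(r\nu-c)/(\nu-\kappa(\nu))\ge r$. Hence $rs-c<L(s)<\lambda|b(s)+k|$ for $s>\nu$. $\square$

## IV. Optimal Strategies

We work in the plane until the proof of Theorem 1. The derivative of $|x-by|$ in the direction $f=(f_x,f_y)$ is
$$G_b(f)=\frac{(x-by)\cdot(f_x-bf_y)}{|x-by|}.$$

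### A. Target Starts Outside the Oval

**Proposition 4.** *If $h(z)>0$ and $\rho>r$, the minimizer $b$ in (7) is unique, and $V(X+f)=V(X)+G_b(f)+o(|f|)$.*

*Proof.* The convex function $r|\zeta|+\rho|z-\zeta|$ decreases strictly as $\zeta$ moves toward $z$. Its minimizers over $\overline\Omega$ therefore form a convex subset of $\Gamma$, which is a single point by Proposition 1(a). The expansion is Danskin's theorem [14]: a minimum over a compact set, with a unique minimizer and a jointly continuous derivative in $X$, is differentiated by holding the minimizer fixed. $\square$

For point capture, this case contains both theorems of [11] whenever the Target survives.

**Proposition 5.** *Let $r=0$. Then $V$ is the distance from $T$ to the convex set*
$$\mathcal C=\{P:|P-D|\ge\beta|P-A|+\alpha|A-D|\}.$$
*Suppose $V>0$, and let $P$ be the point of $\mathcal C$ nearest to $T$. The ray from $P$ through $T$ meets the $DA$ Apollonius circle at one point $I^*$. If $T$ is outside that circle, $I^*$ minimizes $\alpha|I-A|+|I-T|$ over it. If $T$ is inside, $I^*$ maximizes $\alpha|I-A|-|I-T|$ over it. In both cases the optimum is $V$.*

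*Proof.* Put $A=0$. Then $\mathcal C=y\overline\Omega$, and (7) gives the first claim. If $|I-y|=\beta|I|$ and $b\in\overline\Omega$, then
$$|I-by|=|(1-b)I-b(y-I)|\ge\alpha|I|.$$
Equality holds when $b\in\Gamma$ and the quotients $b/(1-b)$ and $I/(y-I)$ have the same argument. Each quotient winds once around $0$ along its curve, so every $I$ has such a partner $b$, and conversely. Thus $\operatorname{dist}(I,\mathcal C)=\alpha|I|$, and
$$\alpha|I|-|I-T|\le V\le\alpha|I|+|I-T|$$
on the whole circle.

Let $I^*$ be a partner of $P/y$. Both $I^*$ and $T$ lie on the outward normal to $\mathcal C$ at $P$, and $P$ is inside the circle. At $I^*$, the left bound is therefore attained if $T$ is inside, and the right bound if $T$ is outside. $\square$

### B. Target Starts Inside the Oval

Here $r|\zeta|-\rho|z-\zeta|$ increases as $\zeta$ moves toward $z\in\Omega$. Its maximum over $B$ is therefore attained on $\Gamma$.

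**Proposition 6.** *Let $z\in\Omega$, $\rho>r$ and $V=c>0$.*

(a) *All maximizing pairs have the same $\nu=|b|$ and the same $\sigma$. The point $b$ is unique, except that $\bar b$ is also optimal when $z$ is real.*

(b) *For a curved maximizer, $z\in\operatorname{int}\Delta_\nu$ or $z=-k(\nu)$.*

(c) *If $z$ is real and $b$ is not, then $z\notin\operatorname{int}\Delta_\nu$ and $|z-b|\ge(1-\vartheta)\nu_-$.*

*Proof.* We may assume $\operatorname{Im}z\ge0$. Reflecting $b$ into the upper half-plane preserves admissibility, and strictly improves the value if both $b$ and $z$ are nonreal. It is therefore enough to consider $b=b(\nu)$.

*Case 1: some maximizer $(b,\sigma)$ is curved.* By (9), we can use the notation of Proposition 3. For $b'\in\Gamma$ near $b$ with $z\in\Delta_{|b'|}$, maximality gives
$$\rho|z-b'|/g(|b'|)\ge1, \tag{15}$$
with equality at $b$. Put $M(\zeta)=(\zeta-z)/(\zeta+k)$. By (6), the left side of (15) and $|M|$ have the same logarithmic derivative along $\Gamma$ at $b$.

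Suppose $z\in\partial\Delta_\nu\setminus\{-k\}$. Then $M$ maps $\partial\Delta_\nu$ to a line through $0$. So $|M|$ has negative derivative as $b$ moves toward $z$ along the upper semicircle. The modulus is strictly monotone on this semicircle. The motion along $\Gamma$ with the same initial direction thus moves $|b'|$ toward $|z|$, and by (4) it keeps $z\in\Delta_{|b'|}$. This contradicts (15) and proves (b).

If $z\in\operatorname{int}\Delta_\nu$, then $|M|$ is stationary at $b$ along $\partial\Delta_\nu$. The image of $\Delta_\nu$ is a half-plane with $0$ in its interior, so $M(b)$ is its boundary point nearest to $0$. Hence $|M|\ge|M(b)|$ on $\Gamma$. The same is trivially true if $z=-k$.

Since $\rho|M(b)|=\lambda$, Proposition 3 applies. It excludes all straight maximizers and all maximizers of smaller modulus. Applying this to each curved maximizer shows that $\nu$ is unique, and (9) determines $\sigma$.

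If $z=-\xi$ is real, $b$ is nonreal and $z\in\operatorname{int}\Delta_\nu$, then stationarity in $\nu$ and (6) give $\xi=k$, a contradiction. So in the situation of (c), $z=-k$ and $|z-b|\ge\nu-k\ge(1-\vartheta)\nu_-$.

*Case 2: all maximizers are straight.* A positive value requires $z\cdot b>0$, so at most one real point of $\Gamma$ is a maximizer. We may thus suppose that some maximizer is $b=\nu e$ with $|e|=1$ and $\operatorname{Im}e>0$. In polar form $\zeta=se'$, define
$$F_1=\frac{(\alpha+\beta s)^2-|1-\zeta|^2}{s}=2\operatorname{Re}e'+(\beta^2-1)s-\frac{1-\alpha^2}{s}+2\alpha\beta,$$
$$F_2=\frac{(rs-c)^2-\rho^2|\zeta-z|^2}{s}=2\rho^2z\cdot e'-(\rho^2-r^2)s-\frac{\rho^2|z|^2-c^2}{s}-2rc.$$
Both vanish at every maximizer. Near $b$ we have $rs>c$, so maximality over $B$ shows that $F_1\ge0$ implies $F_2\le0$. There is therefore a Lagrange multiplier $j\ge0$ such that $F_2+jF_1$ is stationary at $b$.

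By (11), $c<\rho|z|$. Thus $F_2+jF_1$ is the sum of $2(\rho^2z+j)\cdot e'$ and a strictly concave function of $s$. Stationarity makes $\rho^2z+j$ a real multiple of $e$, and comparison of imaginary parts shows that the multiple is nonnegative. Hence $F_2+jF_1\le0$ everywhere, with equality only if $s=\nu$. This proves (a).

If $z$ is real, the multiple is zero. Since $z\neq0$, we get $z=-\xi$ with $\xi>0$. Stationarity of $r\nu-\rho\sqrt{Q_\xi(\nu)}$ gives
$$\frac{Q_\xi'}{2Q_\xi}=\frac r{r\nu-c}>\frac1\nu.$$
By (5), $\nu>\nu_1$. Also $Q_\xi'>0$, so $\xi<1/a$ and $z$ lies to the right of the center of $\Delta_\nu$.

If $z\in\Delta_\nu$, then $\sigma$ may be decreased from $\nu$, and (8) forces $c\ge r\kappa(\nu)$. This gives $Q_\xi'/(2Q_\xi)\ge1/(\nu-\kappa)$, so $\xi=k$ by (6). If $z\notin\Delta_\nu$, then $\xi<k$. In both cases $0<\xi\le k$, which proves (c). $\square$

**Proposition 7.** *Under the assumptions of Proposition 6, put $\omega=E(\sigma)/E(\nu)$. Then*
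$$V(X+f)=V(X)-\omega\min_bG_b(f)+o(|f|), \tag{16}$$
*where $b$ runs over the one or two optimal points. Moreover, $V$ is continuous on all of $\{\rho>r\}$.*

*Proof.* We adapt Danskin's argument to the moving constraint. As $f\to0$ and $(b',\sigma')$ tends to a maximizer $(b,\sigma)$,
$$\varphi(X+f;b',\sigma')=\varphi(X;b',\sigma')-\omega G_b(f)+o(|f|). \tag{17}$$

*Lower bound.* By Proposition 6(b), a maximizer at $X$ remains admissible at $X+f$ unless it is curved and $z=-k(\nu)$. In that case (4) shows that replacing $\nu$ by $\nu-C|f|$, with $C$ large, restores admissibility. By (6), the $C^1$ function $s\mapsto\varphi(X;b(s),\sigma)$ is stationary at $\nu$. The replacement thus costs $o(|f|)$, and (17) gives the lower bound.

*Upper bound.* By the lower bound and closedness, maximizers $(b',\sigma')$ at $X+f$ accumulate only at maximizers at $X$. Take a sequence converging to $(b,\sigma)$. For terms admissible at $X$, (17) suffices.

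The other terms are curved and satisfy $q_{\nu'}(z')\le0<q_{\nu'}(z)$, where $\nu'=|b'|$ and $z'$ corresponds to $X+f$. If there are infinitely many, then $q_\nu(z)=0$. Since $z\in\Omega$, (3) gives $|z|\ne\nu$, and (4) then gives $\nu'-\nu=O(|f|)$.

Furthermore $\nu_-<\nu<\nu_+$. Indeed, $\nu\ge\nu_1$ by (9), while $\nu=\nu_+$ would give $|z|<\nu'\le\nu$ and hence $q_{\nu'}(z)\le0$.

By symmetry assume $b=b(\nu)$. Both partial derivatives of $(s,\sigma'')\mapsto\varphi(X;b(s),\sigma'')$ vanish at $(\nu,\sigma)$. For the second variable, pass to the limit in (8) and (9). For the first, use Proposition 6(b) and (6) if $\sigma<\nu$, and stationarity along the straight pairs if $\sigma=\nu$.

Now replace $(b',\sigma')$ by $(b,\min\{\sigma',\nu\})$, which is admissible at $X$. Both variables move by $O(|f|)$, so $\varphi(X;\cdot)$ changes by $o(|f|)$. Together with (17), this proves (16).

Continuity follows from (16) or Proposition 4 where $V>0$ and $z\notin\Gamma$. It follows from (10) and (11) on $\Gamma$, and from upper semicontinuity where $z\in\Omega$ and $V=0$. $\square$

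### C. A Model Game

In the following planar *model game*, one side has two advantages, both of which will be removed in Theorem 1.

- Its opponent uses piecewise constant controls and announces each piece when it starts.
- The Target's speed bound is changed in its favor by $\delta\in(0,\alpha)$. The bound is $\alpha+\delta$ in the team's model and $\alpha-\delta$ in the Attacker's model.

The function $V$ is still computed with $\alpha$. By (2), the team in its model can make $\dot x-b\dot y$ any vector of length $\delta$, for any given $b\in B$. The Attacker in its model can do the same for any given $b\in\overline\Omega$.

**Proposition 8.** *There is $m>0$, depending only on $\alpha,\beta,\delta$, with the following property. Let $\rho>r$ and $V>0$. In its model, the team can answer every $u$ with constant velocities along which the lower right derivative of $V$ exceeds $m$. In its model, the Attacker can answer every $(v,w)$ with a constant velocity along which the upper right derivative of $V$ is below $-m$.*

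*Proof.* Put $\omega_0=E(\nu_-)/E(\nu_+)$. If $z\notin\Gamma$ and $b$ is optimal, the favored side can make $G_b(\dot X)$ equal to $\delta$ or $-\delta$ at will. Propositions 4 and 7 then give a rate of at least $\omega_0\delta$ in the desired direction. The only exception is the Attacker facing two optimal points.

In that exception $z$ is real. Rotate so that $y>0$, and put $\ell=|z-b|$. Then
$$G_b(f)=\ell\operatorname{Re}\frac{f_x-bf_y}{z-b}=\ell\operatorname{Re}\Big(\frac{f_x-zf_y}{z-b}+f_y\Big),$$
and likewise for $\bar b$. By Proposition 6(c), $z\notin\operatorname{int}\Delta_\nu$. The image of $\Delta_\nu\setminus\{z\}$ under $\zeta\mapsto1/(z-\zeta)$ is therefore a disc or a half-plane, and so is convex. Every convex combination of $G_b$ and $G_{\bar b}$ consequently has the form
$$\ell\operatorname{Re}\frac{f_x-b^*f_y}{z-b^*},\qquad b^*\in\Delta_\nu\setminus\{z\}\subset\overline\Omega.$$
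The Attacker can make this equal to $\ell\delta/|z-b^*|\ge(1-\vartheta)\nu_-\delta/(2\nu_+)$. The combination is affine in $u$ and in its weight, and both range over compact convex sets. By the minimax theorem, one $u$ achieves this bound for both $G_b$ and $G_{\bar b}$. Now apply (16).

If $z\in\Gamma$, use $y\dot z=\dot x-z\dot y$. The team moves $z$ radially outward, or the Attacker moves it radially inward, at speed $\delta/\rho$. Since $d\ge|h(z)|/(\beta+1)$, the distance $d$ grows at rate at least $\theta\delta/\rho$, where $\theta=(\beta-1)/(\beta+1)$. By (10) and (11), $V$ changes in the desired direction at rate at least $\theta\delta$. The term $\vartheta r|z|$ in (11) is inactive nearby, because $r|z|=V>0$.

Take $m$ smaller than all these rates. $\square$

**Proposition 9.** *Let $\rho(0)>r$.*

(a) *If $c=V(X(0))>0$, the team in its model can reach $\rho=r$ in finite time while keeping $|x|\ge c$.*

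(b) *If $r>0$ and $c>V(X(0))$, the Attacker in its model can reach $|x|\le c$ in finite time while keeping $\rho\ge r$.*

*Proof.* We first give each side a finishing maneuver.

If $z\in\Omega$, the Attacker can move $z$ radially toward $0$ at speed $\delta/\rho$. Along this motion $|d\log\rho|\le(1+\beta)|dz|/\delta$, and the path has length at most $\nu_+$. So $\rho$ stays above a fixed fraction $\Theta>0$ of its starting value. Since $\rho$ grows at most linearly in time, $z$ and hence $x$ reach $0$ in finite time.

If $z\in B$, put $\zeta=y/x$, so that $x\dot\zeta=w-\zeta v-(1-\zeta)u$. On the segment from $\zeta$ to $0$, whose length is at most $1/\nu_-$, the team has the surplus
$$\beta+(\alpha+\delta)|\zeta|-|1-\zeta|\ge\max\{\delta|\zeta|,\ \beta-1-|\zeta|\}\ge\frac{\delta(\beta-1)}{1+\delta}.$$
The same argument lets it bring $y$ to $0$ in finite time, while $|x|$ stays above a fixed fraction of its starting value. Decrease $\Theta$ so that it serves in both cases.

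(a) Let $K=\{(t,X):\rho>r,\ V(X)\ge c+mt\}$, with $t\geq0$. By Proposition 8, from any point of $K$ the team can remain in $K$ for a positive time. The set $K$ is closed relative to $\{\rho>r\}$. A maximal response that stays in $K$ therefore lasts to the end of the announced piece, unless $\rho$ reaches $r$ first.

Thus the team can stay in $K$ as long as $\rho>r$, and $|x|\ge V\ge c$ there. If $\rho$ does not reach $r$, then eventually $V>\max\{r\nu_+,c/\Theta\}$. At that time $z\in B$ by (11), and $|x|>c/\Theta$. The team now uses its finishing maneuver.

(b) The Attacker lets a fictitious capture radius grow as $r(t)=r+mt/\nu_+$. Put
$$K=\{(t,X):\rho>r(t),\ V(X;r(t))\le c\}.$$
The growth of the radius raises $V$ at rate at most $m$, and $m$ does not depend on the radius. Use continuity where $V<c$ and Proposition 8 where $V=c$. As in (a), the Attacker can stay in $K$ as long as $\rho>r(t)$.

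If $\rho$ reaches $r(t)$, then $|x|\le c$ by (12). Otherwise, eventually $r(t)>\max\{c/\nu_-,r/\Theta\}$. At that time $z\in\Omega$ by (10), and $\rho>r/\Theta$. The Attacker now uses its finishing maneuver. $\square$

### D. The Value of the Game

**Theorem 1.** *Let $n\ge2$, $0<\alpha<1<\beta$ and $r\ge0$. At every initial state with $\rho>r$ and $x\neq0$, the game of Section II has a value, and this value is given by (7).*

*Proof.* *Step 1: following a model.* We use the control with a guide of Krasovskii and Subbotin [15], realigning the guide at each step. Fix $\eta>0$. One side simulates a planar state $\tilde X=(\tilde x,\tilde y)$, initially congruent to $X$, with the true speed bounds. We claim that it can ensure
$$\big||x|-|\tilde x|\big|\le\eta,\qquad\big||y|-|\tilde y|\big|\le\eta \tag{18}$$
at all times, while choosing its own simulated controls freely.

At each sampling instant, choose a linear isometry $\iota:\mathbb R^2\to\mathbb R^n$ minimizing $|X-\iota\tilde X|$, with range containing $x$ and $y$. Such a minimizer exists. Indeed, we must maximize $\operatorname{tr}(\iota^{\mathsf T}N)$, where $N=x\tilde x^{\mathsf T}+y\tilde y^{\mathsf T}$. This is achieved by the polar factor of $N$, viewed as a map into a plane containing $x$ and $y$.

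Put $p=(p_x,p_y)=X-\iota\tilde X$, and consider
$$p_x\cdot v+p_y\cdot w-(p_x+p_y)\cdot u.$$
Until the next sampling instant, the side uses real full-speed velocities that minimize its part of this expression. It assigns to its simulated opponent constant velocities that maximize the opponent's part. These can be taken in the range of $\iota$, which contains $p_x$ and $p_y$.

Whatever the remaining controls are, $p\cdot(\dot X-\iota\dot{\tilde X})\le0$. During a step of length $\tau_j$, the squared error therefore grows by at most $C\tau_j^2$, where $C$ depends only on the speeds. Realignment does not increase it. Steps with $\sum\tau_j=\infty$ and $C\sum\tau_j^2\le\eta^2$ give (18).

*Step 2: perturbing $\alpha$.* At a fixed state,
$$\liminf_{\alpha'\uparrow\alpha}V_{\alpha'}\ge V_\alpha\ge\limsup_{\alpha'\downarrow\alpha}V_{\alpha'}. \tag{19}$$
For $h(z)>0$, this follows from the continuous dependence of $\Gamma$ on $\alpha$. For $z\in\Gamma$, it follows from (10) and (11).

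For $z\in\Omega$, the right inequality follows by compactness, since admissibility is a closed condition and $\varphi$ depends continuously on $\alpha$. For the left inequality we may assume $V_\alpha>0$. A straight maximizer can be followed continuously as $\alpha$ changes. A curved maximizer remains admissible with the same $(\nu,\sigma)$, because $\sigma>\nu_-$, and lowering $\alpha$ raises $\nu_+$ and lowers $q_\nu$.

*Step 3: the team.* If $V=0$, pure pursuit by the Defender suffices. Otherwise, choose $\alpha'<\alpha$ close to $\alpha$. In the simulation, use Proposition 9(a) with parameter $\alpha'$ and $\delta=\alpha-\alpha'$.

By (18), $|x|\ge V_{\alpha'}-\eta$ while the simulation runs. When it ends, either the real game has already ended or $\rho\le r+\eta$. Pure pursuit then ends the game within time $\eta/(\beta-1)$, during which $|x|$ falls by at most $2\eta/(\beta-1)$. By (19), the total loss can be made smaller than $\varepsilon$.

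*Step 4: the Attacker.* Choose $\alpha'>\alpha$ close to $\alpha$, and take $\eta$ so small that $r'=r+2\eta<\rho(0)$. In the simulation, use Proposition 9(b) with parameter $\alpha'$, radius $r'$, $\delta=\alpha'-\alpha$ and $c=V_{\alpha'}(X(0);r')+\eta$.

By (18), the real Attacker is not intercepted while the simulation runs. When it ends, either the Target has been captured or $|x|\le c+\eta$. Pure pursuit then decreases $|x|$ at rate at least $1-\alpha$ until the game ends. By (19) and the Lipschitz dependence on $r$, we can arrange $c+\eta\le V+\varepsilon$. $\square$

## V. Critical Capture Radius for Target Survival

By Theorem 1, the team can guarantee a positive separation exactly when $V>0$. For $z\in B$ this holds unless $r=0$ and $z\in\Gamma$. For $r=0$ the condition is $h(z)>0$, that is,
$$\alpha>\frac{|T-D|-\beta|T-A|}{|A-D|}.$$
This is the critical speed ratio of [11]. The next theorem covers the remaining states.

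**Theorem 2.** *Assume $n\ge2$ and $0<\alpha<1<\beta$.*

(a) *For $z\in\Omega$ and $\rho>r$, the value is positive if and only if $r>\bar r$, where*
$$\bar r=\min\Big\{\min_{b\in\Gamma}\frac{|x-by|}{|b|},\ \ \min_{b\in\Gamma:\ z\in\Delta_{|b|}}\frac{|x-by|}{E(|b|)}\Big\}. \tag{20}$$

(b) *Curved pairs can be omitted from (7) at all states if and only if $r=0$ or $\beta\ge1+\alpha$.*

(c) *If $r>0$ and $\beta<1+\alpha$, there is a nonempty open set of states at which $V>0$ and yet, for every $I\in\mathbb R^n$,*
$$|I-T|\le\alpha|I-A|\ \Longrightarrow\ |I-D|>\beta|I-A|+r. \tag{21}$$

Condition (21) says that the Target's Apollonius ball lies in the interior of the Attacker's dominance region. The geometric method predicts capture from such states.

*Proof.* (a) Solve $\varphi>0$ for $r$. For curved pairs, use $\sigma/E(\sigma)\le1$, with equality at $\sigma=\nu_-$.

(b) By (9), a curved maximizer of positive value requires $r>0$ and $\nu_1<\nu_+$. Conversely, assume these two conditions. Apply Proposition 3 with
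$$\sigma=\nu_1,\qquad\nu=\nu_+,\qquad z=-k(\nu_+),\qquad\rho=\lambda.$$
Here $c=0$, so every straight pair has negative value. The straight pair at $z^\circ$ has value $r|z|-(\rho-r)|z-z^\circ|$, which shows that $\rho>r$. The curved pair $(b(\nu_+),\nu_1)$ has value $0$.

Decrease $\rho$ slightly, keeping $z$ fixed. Then $V>0$, while all straight pairs still have negative value. By continuity, both properties hold on an open set of states.

(c) Suppose (21) fails at a state of this open set, and put $A=0$. We may take the offending point $I$ in the plane of $x$ and $y$. To see this, project $I$ onto that plane. Then move it within the plane, in a direction having nonnegative inner product with both $x$ and $y$, until its norm is restored. Neither $|I-x|$ nor $|I-y|$ ends up larger than before.

There is a point $y'$ in the plane with $|y'-y|\le r$ and $|I-y'|\le\beta|I|$. Both $I$ and $y'$ are nonzero. The identity
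$$(x-y')I=x(I-y')-y'(I-x)$$
gives $|x-y'|\le\beta|x|+\alpha|y'|$. Thus $b=x/y'$ lies in $B$, and $|x-by|=|b||y'-y|\le r|b|$. The maximum of $r|b|-|x-by|$ over $B$ is attained on $\Gamma$, so some straight pair has nonnegative value. This is a contradiction. $\square$

*Remark.* The following calculation explains the word "curved". At a maximizing pair, put $e=(by-x)/|by-x|$. The velocities that optimize $-G_b(\dot X)$ are
$$v=\alpha e,\qquad w=-\beta\frac{\bar b}{|b|}e,\qquad u=\frac{1-\bar b}{|1-b|}e,$$
and they keep $x-by$ constant. Suppose $z=-k(\nu)$, and let $b$ lie at polar angle $\psi\in(0,\pi)$ about the center of $\Delta_\nu$. Then $\dot y/y$ is a positive multiple of $-i\exp(-i\psi/2)$, and $\dot z=(b-z)\dot y/y$ is real and positive. The motion is thus tangent to the collinear configurations, with $A$ between $D$ and $T$, while the common line rotates. This is the behavior associated with a focal surface [16].

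## VI. Examples

*Example 1. Point capture.* Take the data of Example 2 in [11]: $\alpha=0.5$, $\beta=1/0.93$, $A=(6,0)$, $D=(-6,0)$ and $T=(3.1,2.7)$. The point of $\mathcal C$ nearest to $T$ is $P\approx(3.51,2.58)$, and $V\approx0.43$. The ray from $P$ through $T$ meets the Apollonius circle at $I^*\approx(0.29,3.54)$. This agrees with the point found in [11] by comparing six roots.

*Example 2. A tail chase.* Let $\alpha=0.8$, $\beta=1.1$, $A=(0,0)$, $D=(-13,0)$ and $T=(14,0)$. Then $\nu_+=2$ and $z=-14/13=-k(2)$.

The minimum of $|I-D|-\beta|I-A|$ over the Target's Apollonius disc is approximately $5.72$. The geometric method therefore predicts capture for all smaller radii. The first minimum in (20) gives the same number.

By the monotonicity established in the proof of Proposition 3, the second minimum in (20) is attained at $b=-2$. Quadrature gives $E(2)\approx2.414$, so
$$\bar r=12/E(2)\approx4.97.$$
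For $r=5.5$, for instance, the Target survives and $V\approx0.37$.

## VII. Conclusions

Formula (7) is the value of the active target defense game for $0<V_T<V_A<V_D$, every capture radius and every dimension $n\ge2$. For point capture it is the distance from the Target to a convex region bounded by a Cartesian oval, and the nearest point selects the optimal root of the sextic in [11]. For a positive radius, the solution changes form at $V_D=V_A+V_T$. Below this speed, the Target survives from states that the dominance regions assign to the Attacker. The strategies constructed here are $\varepsilon$-optimal, and we do not claim an exact saddle point in state feedback. Defenders no faster than the Attacker are not covered.
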